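# A short proof of a convergence rate for greedy expansions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pure Greedy Algorithm with parameter $b\in(0,1]$, applied to an element of the closed convex hull of a symmetrized dictionary in a real Hilbert space. Nelson and Temlyakov proved an estimate for its residuals which gives the rate $m^{-2/7}$ when $b$ is small. We give a short, self-contained proof of their theorem, with an explicit constant. The proof uses the accumulated sum of the coefficients as a continuous variable and examines one point, where a weighted error is smallest. A second short argument recovers the known exponent of Sil′nichenko's method for every $b\in(0,1]$. In particular, it gives the rate $m^{-3/10}$ for $b\le 1/20$.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\mathcal D\subset H$ is a dictionary, that is, a set of unit vectors with dense span. We write $\mathcal D^{\pm}:=\{\pm g: g\in\mathcal D\}$ and denote by $A_1(\mathcal D)$ the closed convex hull of $\mathcal D^\pm$.

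A greedy expansion of $f\in H$ is built one term at a time, from the dictionary element best correlated with the current residual. Algorithm 1 takes a fixed fraction $b$ of that correlation as the coefficient. As usual, we assume that a maximizer exists at each step. Our results hold for every choice of maximizers.

> **Algorithm 1: Pure Greedy Algorithm with parameter $b$ (PGA($b$))**
>
> **Input:** $f$, $\mathcal D$, $b\in(0,1]$. Set $f_0:=f$.
>
> **For** $k\ge0$:
>
> *Greedy choice:* pick $g_k\in\mathcal D^\pm$ with $\langle f_k,g_k\rangle=d_k:=\sup_{g\in\mathcal D}|\langle f_k,g\rangle|$.
>
> *New residual:* $f_{k+1}:=f_k-bd_kg_k$.

The question is how fast $\|f_m\|$ decays when $f\in A_1(\mathcal D)$. For $b=1$, DeVore and Temlyakov (1996) obtained the rate $m^{-1/6}$. Konyagin and Temlyakov (1999) raised the exponent to $11/62$, and Sil′nichenko (2004) raised it to $0.182\ldots$. Klusowski and Siegel (2025) showed that the last exponent cannot be increased.

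Smaller values of $b$ give better bounds. Temlyakov (2007) obtained the exponent $\frac{2-b}{2(4-b)}$, which tends to $1/4$ as $b\to0$. Nelson and Temlyakov (2012) went beyond $1/4$ and reached $2/7$ for small $b$. Their main result is expressed through the functions

$$h(x,w,b):=\Big(1-(2-b)x+\big(1-\tfrac b2\big)wx^2\Big)(1+x)^{(2-b)w},\qquad \rho(b,w):=\frac{(1-\frac b2)w}{2\big((1-\frac b2)w+1\big)}.$$

Section 2 proves it in the following form.

**Theorem 1.1.** *Let $b\in(0,1]$ and $w>0$ satisfy $\min_{0\le x\le1}h(x,w,b)<1$. Then for every dictionary $\mathcal D$ and every $f\in A_1(\mathcal D)$, the residuals of PGA($b$) satisfy*

$$\|f_m\|\le 2\,(bm)^{-\rho(b,w)},\qquad m\ge1.$$

Theorem 1.4 of Nelson and Temlyakov (2012) is the case $b\le1/2$, $w>1$, with an unspecified constant $C(b,w)$. Their proof bounds a sum of squares by induction, using two numerical lemmas of Konyagin and Temlyakov. It then separates three cases and restarts the argument along a subsequence of iterations. A further lemma on recursive sequences produces the rate.

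We keep two ingredients of that proof: the coefficient sums $B_k$ defined below, which go back to DeVore and Temlyakov, and the estimate (3) for two residuals, which belongs to the method of Konyagin and Temlyakov. Both are developed here from the definitions. The simplification comes from two observations.

- Estimate (3) survives linear interpolation in the variable $B_k$ with no error term. One integration then replaces the induction and its two lemmas.
- It is enough to use the estimate at a single minimum point. This removes the three cases and the restarts.

The interpolated estimate also leads quickly to the following result, which Section 3 proves.

**Theorem 1.2.** *Let $b\in(0,1]$ and $\gamma>0$ satisfy*

$$\min_{t\ge1}\big(t+t^{-\gamma-1}\big)\le 1+\frac{2-b}{\gamma}.\tag{1}$$

*Then for every dictionary $\mathcal D$ and every $f\in A_1(\mathcal D)$, the residuals of PGA($b$) satisfy*

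$$\|f_m\|\le C(\gamma)\,(bm)^{-\frac{\gamma}{2(\gamma+2)}},\qquad m\ge1.$$

This exponent is not new. The minimum in (1) equals $\frac{\gamma+2}{\gamma+1}(\gamma+1)^{1/(\gamma+2)}$, so for $b=1$ equality in (1) is Sil′nichenko's equation. Klusowski and Siegel (2025) state the version for $b<1$ as a consequence of his method. What we offer is a short proof. Our account of the papers of Konyagin and Temlyakov and of Sil′nichenko relies on the descriptions in Nelson and Temlyakov (2012) and Klusowski and Siegel (2025).

## 2. Rate of convergence of PGA($b$)

Let $f\in A_1(\mathcal D)$ and fix $m\ge1$. We may assume $f_m\neq0$. Then $f_k\ne0$, and hence $d_k>0$, for all $k\le m$. Put

$$c:=2-b\in[1,2),\qquad a_k:=\|f_k\|^2,\qquad B_k:=1+b\sum_{j<k}d_j .$$

We have $a_0\le1$ and

$$a_{k+1}=a_k-b(2-b)d_k^2=a_k-c\,d_k\,(B_{k+1}-B_k).$$

Let $a(t)$ be the piecewise linear function on $[1,B_m]$ with nodes $B_k$ and values $a(B_k)=a_k$. Set $d(t):=d_k$ for $B_k\le t<B_{k+1}$. Then $a$ is positive and decreasing, and its right derivative is $-c\,d(t)$.

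**Lemma 2.1.** *We have $bm\,a_m\le B_m^2$ and*

$$a(s)\le (t-s)\,d(s)+s\,d(t),\qquad 1\le s\le t<B_m.\tag{2}$$

*Proof.* By linearity and continuity, $|\langle f_j,\varphi\rangle|\le d_j$ for every $j$ and every $\varphi\in A_1(\mathcal D)$. For $k\le n$ we have

$$f_k-f_n=\sum_{k\le j<n}bd_jg_j,\qquad f_k=f-\sum_{j<k}bd_jg_j.$$

Pairing the first identity with $f_k$ and the second with $f_n$ gives

$$a_k=\langle f_k,f_k-f_n\rangle+\langle f_n,f_k\rangle\le (B_n-B_k)\,d_k+B_k\,d_n.\tag{3}$$

The case $n=k$ shows that $d_k\ge a_k/B_k\ge a_m/B_m$ for $k\le m$. Hence $B_m\ge b\sum_{k<m}d_k\ge bm\,a_m/B_m$, which is the first claim.

For the second, choose $k\le n$ with $s\in[B_k,B_{k+1})$ and $t\in[B_n,B_{n+1})$. Using $c\ge1$ and (3), we get

$$a(s)=a_k-c\,(s-B_k)\,d_k\le (B_n-s)\,d_k+B_k\,d_n\le(t-s)\,d(s)+s\,d(t).\qquad\square$$

For $\gamma>0$ define the weighted error $u(t):=t^\gamma a(t)$. Its right derivative satisfies

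$$t\,u'(t)=\gamma u(t)-c\,t^{\gamma+1}d(t).\tag{4}$$

By the first claim of the lemma,

$$(bm)^{\gamma/2}\,\|f_m\|^{\gamma+2}\le B_m^\gamma\,a_m=u(B_m).\tag{5}$$

It therefore suffices to bound $u(B_m)$.

*Proof of Theorem 1.1.* Take $\gamma:=cw$, so that $\rho(b,w)=\frac{\gamma}{2(\gamma+2)}$. Since $h(0,w,b)=1$, the hypothesis provides $x\in(0,1]$ with

$$h(x,w,b)=\big(1-cx+\tfrac12\gamma x^2\big)(1+x)^\gamma<1 .$$

Let $s$ be a point where $u$ attains its minimum on $[1,B_m]$. We claim that $(1+x)s>B_m$.

Suppose not. Then $s<B_m$, so the right derivative of $u$ at $s$ is nonnegative. By (4), this means $cs\,d(s)\le\gamma a(s)$. Integrate (2) over $s\le t\le(1+x)s$, use $a'=-cd$, and multiply by $c/s$:

$$cx\,a(s)\le\tfrac12x^2\,cs\,d(s)+a(s)-a\big((1+x)s\big).$$

Thus $a((1+x)s)\le\big(1-cx+\tfrac12\gamma x^2\big)a(s)$, that is,

$$u\big((1+x)s\big)\le h(x,w,b)\,u(s)<u(s).$$

This contradicts the choice of $s$ and proves the claim.

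It follows that $B_m<2s$. Since $a$ decreases and $s$ minimizes $u$,

$$u(B_m)\le(2s)^\gamma a(s)=2^\gamma u(s)\le2^\gamma u(1)\le2^\gamma .$$

Now (5) gives $\|f_m\|\le2^{\gamma/(\gamma+2)}(bm)^{-\rho(b,w)}\le 2\,(bm)^{-\rho(b,w)}$. $\square$

## 3. Sil′nichenko's rate of convergence

In Section 2 we averaged (2) over $t$. Here we use it at one ratio $t/s=\lambda$, where it becomes a linear differential inequality with a shifted argument. The function $V$ below is of Lyapunov–Krasovskii type, a standard device for equations with delay (see Krasovskii (1963)).

*Proof of Theorem 1.2.* Keep the notation introduced before the proof of Theorem 1.1. The minimum in (1) is attained at $\lambda:=(\gamma+1)^{1/(\gamma+2)}>1$. Put

$$p:=\lambda-1,\qquad q:=\lambda^{-\gamma-1}=\frac{\lambda}{\gamma+1}.$$

Condition (1) says that $\gamma(p+q)\le c$. Since $c<2$, it also gives

$$\lambda\,\frac{\gamma+2}{\gamma+1}=\lambda+q<\frac{\gamma+2}{\gamma}.$$

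Hence $\lambda<1+1/\gamma$, and so $\gamma\ln\lambda<1$.

Let $M=u(t_0)$ be the maximum of $u$ on $[1,B_m]$. If $t_0\le\lambda$, then $M\le\lambda^\gamma$. Otherwise consider

$$V(s):=p\,u(s)+q\,u(\lambda s)-\gamma q\int_s^{\lambda s}u(t)\,\frac{dt}{t},\qquad 1\le s\le t_0/\lambda.$$

This function is continuous and piecewise smooth. By (4), and by (2) with $t=\lambda s$, at all but finitely many points we have

$$sV'(s)=\gamma(p+q)\,u(s)-c\,s^\gamma\big(ps\,d(s)+s\,d(\lambda s)\big)\le\big(\gamma(p+q)-c\big)\,u(s)\le0 .$$

So $V$ is nonincreasing. Since $0<u\le M$, $u(1)\le1$ and $u(\lambda)\le\lambda^\gamma$, we obtain

$$q\,(1-\gamma\ln\lambda)\,M\le V(t_0/\lambda)\le V(1)\le p+q\lambda^\gamma .$$

In either case

$$u(B_m)\le M\le K:=\frac{p/q+\lambda^\gamma}{1-\gamma\ln\lambda}.$$

The number $K$ depends only on $\gamma$, and (5) proves the theorem with $C(\gamma)=K^{1/(\gamma+2)}$. $\square$

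**Remark 3.1.** Theorem 1.2 covers every exponent in Theorem 1.1. Indeed, suppose that (1) fails for $\gamma=cw$. Then $\gamma(t-1)+\gamma t^{-\gamma-1}>c$ for all $t\ge1$. Integration over $[1,1+x]$ gives

$$\tfrac12\gamma x^2+1-(1+x)^{-\gamma}\ge cx,$$

which says that $h(x,w,b)\ge1$ for every $x\ge0$.

### 3.1. A numerical example

Take $\gamma=3$ and $t=4/3$. For $0<b\le1/20$ we have

$$t+t^{-4}=\frac{1267}{768}<\frac{33}{20}\le1+\frac{2-b}{3},$$

so (1) holds. For these $b$ and all $f\in A_1(\mathcal D)$, Theorem 1.2 gives

$$\|f_m\|\le C\,(bm)^{-3/10},\qquad m\ge1,$$

with an absolute constant $C$. Since $3/10>2/7$, this includes the rate announced by Nelson and Temlyakov.
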